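# Steering networks to an $n$-approximate Cournot-Nash equilibrium under convex costs and arbitrary decreasing demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ Cournot producers with convex non-decreasing costs, facing any continuous price function that decreases strictly from a positive value to $-\infty$. Such a game may have no pure equilibrium. We prove that it always has a production profile at which no producer can multiply its profit by more than $n$. No smaller factor can be guaranteed, even for linear-quadratic costs and utilities. We also characterize the price functions for which an exact equilibrium exists for every set of such producers. For passive second-order networks that can carry the resulting flows, a semi-decentralized controller attains the factor $n$ using exact imbalance measurements and no model of the demand.

## I. Introduction

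Feedback controllers for power networks are increasingly asked to select a steady state with an economic meaning. De Persis and Monshizadeh [1] proposed the Cournot-Nash equilibrium as the target when producers are few and maximize their profits. They formulate the market for convex costs and strictly concave utilities, and then design a controller for an affine price function.

In the general model, one must first ask whether there is a steady state that the producers would accept. Existence is asserted in [1, Theorem 1] by appeal to Rosen's theorem [2]. However, the concavity needed there does not follow from the assumptions, and Section IV gives a counterexample. The results of [1] for affine price functions are not affected.

The known existence results fall broadly into two groups. The first allows different producers but restricts the shape of the demand, through concavity [3], a condition on marginal revenue [4], log-concavity [5], or generalizations of these [6], [7]. The second allows general demand but requires identical convex costs [8], [9]. When both restrictions are dropped, an equilibrium can fail to exist even with two producers and linear costs [4]. To our knowledge, no general guarantee in pure strategies was available in this case.

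This paper determines the best such guarantee. Under the general assumptions of [1], a market with $n\ge2$ producers always has a profile at which each producer earns at least $1/n$ of its best-response profit (Theorem 2). The fraction $1/n$ cannot be improved, even with linear-quadratic data (Theorem 3). We also give a necessary and sufficient condition on the demand for an exact equilibrium to exist for all admissible convex costs and any number of producers (Theorem 1). Novshek [4] proved a converse of this type for costs that need not be convex.

The closest result that we know of concerns weighted congestion games. There a social optimum is an $n$-approximate equilibrium, and a lower bound of order $n/\ln n$ holds [10]. That argument does not carry over, because maximizing the total profit can leave a producer with no profit and a profitable deviation. The approximation results in [11], [12] concern computation for concave price functions, where exact equilibria exist.

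Our construction has two distinctive features. First, it replaces assumptions on the demand by a comparison with a family of smooth curves, one of which touches the demand curve from above. Second, these curves and the rule for sharing the market depend on the costs only. A controller can therefore find the profile from measurements (Theorem 4).

Section II studies the static game and Section III the dynamical network. Section IV works out an example and Section V concludes. The lemmas are proved in the Appendix.

## II. Cournot competition

We use the market model of [1]. Producer $i\in\{1,\dots,n\}$ chooses a production $q_i\ge0$ at cost $C_i(q_i)$. There are finitely many price-taking consumers, with utilities $U_j$. The following assumptions hold throughout.

**Assumption 1.** Each $C_i:\mathbb R_{\ge0}\to\mathbb R$ is $C^1$, convex and non-decreasing, with $C_i(0)=0$.

**Assumption 2.** Each $U_j:\mathbb R_{\ge0}\to\mathbb R$ is $C^1$ and strictly concave, with $U_j'(0)>0$ and $U_j'(\xi)\to-\infty$ as $\xi\to\infty$.

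We call the data *linear-quadratic* if $C_i(\xi)=\frac12a_i\xi^2+b_i\xi$ and $U_j(\xi)=\beta_j\xi-\frac12\kappa_j\xi^2$ with positive coefficients.

At price $p$, consumer $j$ buys the maximizer of $U_j(\xi)-p\xi$ over $\xi\ge0$. Let $\pi(p)$ be the total demand. Inverting $\pi$ gives the price function $u:\mathbb R_{\ge0}\to\mathbb R$. It is continuous and strictly decreasing, with $u(0)>0$ and $u(Q)\to-\infty$ [1, Proposition 2]. Every function with these properties occurs, already with one consumer. We denote the zero of $u$ by $Q_{\max}$.

The profit of producer $i$, and its best-response profit when its rivals produce $Y$ in total, are
$$\Pi_i(q)=q_i\,u(\mathbf 1^\top q)-C_i(q_i),\qquad V_i(Y)=\max_{\xi\ge0}\{\xi\,u(Y+\xi)-C_i(\xi)\}.\tag{1}$$
The function $V_i$ is nonnegative and non-increasing. If $\xi$ attains the maximum, we call $Y+\xi$ an *optimal total* for $Y$.

**Definition 1.** Let $\theta\in(0,1]^n$. A vector $q\in\mathbb R^n_{\ge0}$ is a *$\theta$-equilibrium* if
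$$\Pi_i(q)\ge\theta_i\,V_i(\mathbf 1^\top q-q_i)\qquad\text{for all }i.$$
If $\theta_i=1/\rho$ for all $i$, it is a *$\rho$-approximate equilibrium*. The case $\rho=1$ is a *Cournot-Nash equilibrium*.

### A. Exact equilibria

Let $R_Y(\xi)=\xi\,u(Y+\xi)$ be the revenue, and let $\xi_Y$ be its largest maximizer on $\mathbb R_{\ge0}$. The next property is related to the demi-concavity used in [7].

**Definition 2.** The price function is *regular* if $R_Y$ is concave on $[0,\xi_Y]$ for every $Y\ge0$.

The first statement of the following lemma is classical [8], [9].

**Lemma 1.**

1. If $Q$ and $Q'$ are optimal totals of one producer for $Y$ and $Y'$, with $Y<Y'$, then $Q\le Q'$.
2. If $u$ is regular and $C^1$ with $u'<0$, then $R_Y'(\xi)<0$ for $\xi>\xi_Y$.
3. If $u$ is $C^2$ with $u'<0$, then it is regular if and only if
$$u''(Q)\,\min\Big\{Q,\frac{u(Q)}{|u'(Q)|}\Big\}\le2|u'(Q)|\qquad\text{for }0<Q<Q_{\max}.\tag{2}$$

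*Proof.* See the Appendix.

**Theorem 1.** For a given price function, the following are equivalent:

1. $u$ is regular.
2. A Cournot-Nash equilibrium exists for every $n$ and all costs satisfying Assumption 1.
3. A Cournot-Nash equilibrium exists for every $n$ and all linear-quadratic costs.

*Proof.* Suppose that $u$ is regular. Since costs are non-decreasing, the best responses to $Y$ lie in $[0,\xi_Y]\subseteq[0,Q_{\max}]$. The profit is concave on $[0,\xi_Y]$, so they form an interval. Kakutani's theorem gives 2), and 2) implies 3).

Suppose now that $u$ is not regular. Then, for some $Y$ and some $\xi_0\in(0,\xi_Y)$, the graph of $R_Y$ lies strictly below one of its chords at $\xi_0$. Take $Y_0>Y$ close to $Y$. By Lemma 1.1 with zero cost, all maximizers of $R_{Y_0}$ exceed $\xi_0$. For small $a_1>0$, the function $f(\xi)=R_{Y_0}(\xi)-\frac12a_1\xi^2$ therefore lies strictly below a chord at $\xi_0$ and has all its maximizers to the right of $\xi_0$.

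Take a line supporting at $\xi_0$ the least concave majorant of $f$ on $[0,Q_{\max}]$. It touches $f$ on both sides of $\xi_0$ but not at $\xi_0$. Let $\xi_1<\xi_0<\xi_2$ be the nearest contact points. The slope $b_1$ of the line is positive, since otherwise $\xi_1$ would maximize $f$.

Give producer 1 the cost $\frac12a_1\xi^2+b_1\xi$, and put $Q_1=Y_0+\xi_1$ and $Q_2=Y_0+\xi_2$. Both are optimal totals for $Y_0$, and $u(Q_2)>0$. By Lemma 1.1, producer 1 never has an optimal total in $(Q_1,Q_2)$, and its optimal totals for $Y=0$ are at most $Q_1$.

Add $\ell$ producers with cost $\frac12\xi^2+u(Q_2)\xi$, and suppose that there is an equilibrium with total $Q$. If $Q\ge Q_2$, the added producers produce nothing, which forces $Q\le Q_1$, a contradiction. Hence $Q\le Q_1$, and some added producer earns at most $u(0)Q_1/\ell$. Its best-response profit is at least $V_2(Q_1)$, which is positive and independent of $\ell$. For large $\ell$ this is a contradiction, so 3) fails. ∎

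**Remark 1.** Condition (2) says that at each point either $(Qu)''\le0$ or $(1/u)''\ge0$. A convex kink at a positive price always violates regularity, as one sees by taking $Y$ slightly to its left. Hence linear-quadratic consumers generate a regular price function only if all the $\beta_j$ are equal.

### B. Barrier curves

We now drop regularity and build the comparison curves from the costs. Consider the economic dispatch problem
$$C(r)=\min\Big\{\sum_iC_i(e_i):\ e\ge0,\ \mathbf 1^\top e=r\Big\}.$$

**Lemma 2.** The marginal cost $\mu=C'$ exists and is continuous and non-decreasing, with $\mu(0)=\min_iC_i'(0)\ge0$. If $e$ is an optimal dispatch of $Q>0$, then
$$C_i'(e_i+r-Q)\ge\mu(r)\qquad\text{for }r\ge Q,\tag{3}$$
$$C_i'(\xi)\le\mu(r)\qquad\text{for }r\le Q,\quad 0<\xi\le e_i+r-Q.\tag{4}$$

*Proof.* See the Appendix.

For $k>0$, consider the differential equations, in the total quantity $r$,
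$$w'=\frac1v,\qquad h'=\frac{\mu}{v},\qquad v:=h-\mu w,\qquad w(0)=0,\quad h(0)=k.\tag{5}$$
Let $[0,T_k)$ be the maximal interval on which the solution exists with $v>0$. The *barrier* of level $k$ is
$$B_k(r)=\begin{cases}h(r)/w(r),&0<r<T_k,\\ \mu(r),&r\ge T_k.\end{cases}$$
We write $m=B_k-\mu$ and, for $r<T_k$, $s=w^{-2}$ and $z=vw$, leaving the dependence on $k$ implicit. Integrals with respect to $d\mu$ are Stieltjes integrals.

**Lemma 3.**

1. On $(0,T_k)$ the function $r-z(r)$ is nonnegative and non-decreasing, and
$$B_k'=-s,\qquad s'=-\frac{2s}{z},\qquad m=sz,\qquad zm=v^2,\qquad d(v^2)=-2z\,d\mu.\tag{6}$$
2. The map $(k,r)\mapsto B_k(r)$ is continuous on $\mathbb R_{>0}^2$, and
$$\max\{0,\ k^2/r-2\mu(r)\}\le m(r)\le k^2/r.\tag{7}$$

*Proof.* See the Appendix.

If $\mu$ is constant, then $B_k=\mu+k^2/r$ is an isoprofit curve of a monopolist. In general, $z$ is a threshold size. Along the barrier, the revenue of a producer smaller than $z$ is concave, while the marginal revenue of a producer larger than $z$ is below $\mu$.

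For $Q>0$, define
$$\Psi(Q,p)=\sup\{k>0:B_k(Q)\le p\},\qquad\sup\emptyset:=0.\tag{8}$$
By Lemma 3, $\Psi$ is finite, and $B_k(Q)=p$ whenever $k=\Psi(Q,p)>0$.

If $u(0)\le\mu(0)$, then $q=0$ is a Cournot-Nash equilibrium. Otherwise, let $Q_c>0$ be the unique solution of $u(Q_c)=\mu(Q_c)$.

**Proposition 1.** Let $u(0)>\mu(0)$. The function $Q\mapsto\Psi(Q,u(Q))$ attains a maximum $k>0$. Every maximizer $Q$ satisfies
$$Q\le Q_c\le T_k,\qquad u(Q)=B_k(Q),\qquad u\le B_k\ \text{ on }\mathbb R_{>0}.$$

*Proof.* Let $K=\{(k,r)\in\mathbb R^2_{>0}:B_k(r)\le u(r)\}$. By (7), $K$ contains $(k,r)$ when $r<Q_c$ and $k$ is small. Also by (7), every point of $K$ satisfies $r\le Q_c$ and
$$k^2\le r\,(u(r)+\mu(r))\le2u(0)\,r.$$
Thus $K\cap\{k\ge k_0\}$ is compact for each $k_0>0$, and $k$ attains a maximum on $K$. All barriers of higher level lie strictly above $u$, so $B_k\ge u$ by continuity. Finally, $B_k\ge u>\mu$ on $(0,Q_c)$, which gives $T_k\ge Q_c$. ∎

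### C. Approximate equilibria

Proposition 1 selects the total production. To divide it among the producers, fix
$$\theta\in(0,\tfrac12]^n\qquad\text{with}\qquad\mathbf 1^\top\theta\le1.\tag{9}$$
Given $(Q,p)$ with $k=\Psi(Q,p)>0$, let $e$ be an optimal dispatch of $Q$. If $Q<T_k$, put
$$\phi_i=\arg\max_{\xi\ge0}\big\{p\xi-C_i(\xi)-\tfrac12s(Q)\xi^2\big\},\tag{10}$$
and otherwise put $\phi_i=0$. Thus $\phi_i$ solves the Cournot first-order condition with the slope of the barrier in place of the slope of $u$. Define $\bar q_i=\max\{e_i,\phi_i\}$.

If $\phi_i>e_i$, then (3) and (6) give $s(Q)\phi_i=p-C_i'(\phi_i)\le p-\mu(Q)=s(Q)z(Q)$. Hence
$$\phi_i>e_i\quad\Longrightarrow\quad\phi_i\le z(Q)\le Q.\tag{11}$$
So $\bar q_i\le Q$ for all $i$, and $\sum_i\theta_i\bar q_i\le Q\le\sum_i\bar q_i$. There is therefore a unique $\lambda\in[0,1]$ for which the shares
$$\sigma_i(Q,p)=\big(\theta_i+\lambda(1-\theta_i)\big)\bar q_i\tag{12}$$
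add up to $Q$. Neither $\Psi$ nor $\sigma$ depends on the demand. We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $n\ge2$, and let $\theta$ satisfy (9). Then a $\theta$-equilibrium exists. In particular, an $n$-approximate equilibrium exists. If $u(0)>\mu(0)$, then $\sigma(Q,u(Q))$ is a $\theta$-equilibrium for every maximizer $Q$ of $\Psi(Q,u(Q))$.

*Proof.* We may assume that $u(0)>\mu(0)$. Take $Q$ and $k$ from Proposition 1, and put $p=u(Q)$, $B=B_k$ and $q=\sigma(Q,p)$. Fix a producer $i$.

For $c\in[0,\bar q_i]$, set
$$\xi(r)=c+r-Q,\qquad G(r)=\xi(r)B(r)-C_i(\xi(r)).$$
If the rivals produce $Q-c$, then $G(r)$ is an upper bound on the profit from moving the total to $r$, with equality at $r=Q$. For $r<T_k$, (6) gives
$$G'=B-s\xi-C_i'(\xi)=\mu-C_i'(\xi)+s(z-\xi),\qquad(B-s\xi)'=\frac{2s}{z}(\xi-z).\tag{13}$$
Hence $G$ is concave on any interval where $\xi\le z$. Moreover, $\xi-z$ is non-decreasing by Lemma 3.

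*Step 1: increasing production from $\bar q_i$ does not pay.* Let $c=\bar q_i$. For $r\ge Q_c$, (3) gives $u(r)\le u(Q_c)\le C_i'(\xi(Q_c))$. So the true profit at $r$ is at most the true profit at $Q_c$, and it suffices to show that $G'\le0$ on $[Q,Q_c)$.

If $\xi(r)\ge z(r)$, then $G'(r)\le\mu(r)-C_i'(\xi(r))\le0$ by (13), (3) and $\bar q_i\ge e_i$. If $\xi(r)<z(r)$, then $G$ is concave on $[Q,r]$, and
$$G'(r)\le G'(Q)=p-s(Q)\bar q_i-C_i'(\bar q_i)\le0$$
because $\bar q_i\ge\phi_i$. Writing $f(\xi)=p\xi-C_i(\xi)$, we have shown that
$$\xi\,u(Q-\bar q_i+\xi)-C_i(\xi)\le f(\bar q_i)\qquad\text{for all }\xi\ge\bar q_i.\tag{14}$$

*Step 2: increasing production from $q_i$ gains at most a factor $1/\theta_i$.* The function $f$ is concave and $f(0)=0$. It is non-decreasing on $[0,\bar q_i]$, since (4) and (10) give $C_i'(\bar q_i)\le p$ when $\bar q_i>0$. Therefore
$$\Pi_i(q)=f(q_i)\ge f(\theta_i\bar q_i)\ge\theta_if(\bar q_i)\ge0.$$
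A deviation to $\xi\in[q_i,\bar q_i]$ does not raise the price, so it earns at most $f(\xi)\le f(\bar q_i)$. A deviation to $\xi\ge\bar q_i$ also earns at most $f(\bar q_i)$, by (14) and because the rivals produce $Q-q_i\ge Q-\bar q_i$.

*Step 3: if $q_i>e_i$, reducing production does not pay.* Let $c=q_i$. By (11), $q_i\le\phi_i\le z(Q)$. So $\xi\le z$ on $(Q-q_i,Q]$, and $G$ is concave there. Since $q_i\le\phi_i$, we also have $G'(Q)\ge0$. Hence $G\le G(Q)=\Pi_i(q)$ on this interval.

*Step 4: if $0<q_i\le e_i$, reducing production gains at most a factor $2$.* Let $c=q_i$ and $Y=Q-q_i$, so that $\xi(r)=r-Y$. On $(Y,Q]$ write $G=A+N$, where
$$A(r)=\xi(r)B(r)-\int_Y^r\mu(r')\,dr',\qquad N(r)=\int_Y^r\big[\mu(r')-C_i'(\xi(r'))\big]dr'.$$
By (4), $N$ is nonnegative and non-decreasing. Differentiation and integration by parts give
$$A'=s(z-\xi),\qquad A(r)=\xi(r)m(r)+\int_Y^r\xi\,d\mu.\tag{15}$$
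If $\xi<z$ throughout $(Y,Q)$, then $G$ is increasing and no reduction pays.

Otherwise, let $r_0=\inf\{r\in(Y,Q):\xi(r)\ge z(r)\}$. Then $A$ increases before $r_0$ and is non-increasing after it. If $Y>0$, then $r_0>Y$ and $\xi(r_0)=z(r_0)$. If $Y=0$, then $r_0=0$, and (7) gives $A(0^+)=k^2=v(0)^2$. In both cases,
$$\sup A=v(r_0)^2+\int_Y^{r_0}\xi\,d\mu.$$
On $(r_0,Q)$ we have $\xi\ge z$, so (15) and (6) yield
$$\begin{aligned}A(r)&\ge v(r)^2+\int_{r_0}^rz\,d\mu+\int_Y^{r_0}\xi\,d\mu\\&=\frac{v(r)^2+v(r_0)^2}{2}+\int_Y^{r_0}\xi\,d\mu\ \ge\ \frac12\sup A.\end{aligned}$$
Letting $r\uparrow Q$ gives $\sup A\le2A(Q)$. Hence $G\le2A(Q)+N(Q)\le2\Pi_i(q)$.

Producing nothing earns $0\le\Pi_i(q)$. Altogether,
$$V_i(Q-q_i)\le\max\{2,1/\theta_i\}\,\Pi_i(q)=\Pi_i(q)/\theta_i.\qquad∎$$

**Remark 2.** For $\theta=\mathbf 1/n$, the shares (12) are proportional to $\bar q_i$. The same proof gives the factor $\max\{2,\mathbf 1^\top\bar q/Q\}$. The second entry is at most the number of producers with $q_i>0$, so inactive producers do not count.

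**Remark 3.** The existence statement extends to capacity limits and kinked costs. Let each $C_i$ be convex and lower semicontinuous, with values in $[0,\infty]$ and $C_i(0)=0$. Its Moreau envelopes $C_i^\epsilon$ satisfy Assumption 1 and increase to $C_i$ as $\epsilon\downarrow0$. The corresponding $\theta$-equilibria $q^\epsilon$ have totals $Q^\epsilon\le Q_{\max}$. For $\epsilon\le\epsilon'$ and all $\xi\ge0$,
$$q_i^\epsilon u(Q^\epsilon)-C_i^{\epsilon'}(q_i^\epsilon)\ge\theta_i\big[\xi\,u(Q^\epsilon-q_i^\epsilon+\xi)-C_i(\xi)\big].$$
Let $\epsilon\to0$ along a convergent subsequence, and then let $\epsilon'\to0$.

### D. Linear-quadratic utility and cost functions

The condition $\mathbf 1^\top\theta\le1$ is necessary already for linear-quadratic data. In the market below, revenue is almost constant over a long range of totals, so that any producer can capture nearly all of it. Beyond this range lies a large low-price segment that only producer 1 can serve at scale.

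**Theorem 3.** Let $\theta\in(0,1]^n$ satisfy $\mathbf 1^\top\theta>1$. There is a market with $n$ linear-quadratic producers and finitely many linear-quadratic consumers that has no $\theta$-equilibrium. In particular, the factor $n$ in Theorem 2 is optimal for every $n\ge2$.

*Proof.* Choose, in this order, $\gamma\in(0,\frac12)$, $F\in(0,\theta_1/16]$ and $L>1/\gamma$ such that
$$(1-2\gamma)\gamma^\gamma\,\mathbf 1^\top\theta>1+\gamma,\qquad2(\gamma L)^{-\gamma}<\theta_1F/2.\tag{16}$$
Put $a=\gamma^{1+\gamma}L^{-2-\gamma}<\frac12$.

Let $g$ be a piecewise affine interpolant of $r^{-1-\gamma}$ on $[1,L]$, with finitely many nodes including both endpoints, such that
$$r^{-1-\gamma}\le g(r)\le(1+\gamma)r^{-1-\gamma}.$$
Extend its first and last pieces affinely. For small $\delta>0$, the extension equals $\delta$ at a point $L'\in(L,2L)$, because its last slope has magnitude at least $(1+\gamma)L^{-2-\gamma}$. Put $\eta=\delta^2/(4F)$ and redefine
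$$g(r)=\delta-\eta(r-L')\qquad\text{for }r\ge L'.$$
Take $\delta$ so small that $g$ is convex, $2L\delta\le F$ and $4n\delta\le a$.

The function $u=1+g$ is convex, piecewise affine and strictly decreasing, with all its kinks at positive prices. The corresponding demand is thus a finite sum of terms $\max\{\beta_j-p,0\}/\kappa_j$ with $\beta_j,\kappa_j>0$. It is therefore generated by linear-quadratic consumers.

Let $C_i(\xi)=\xi+\frac12a_i\xi^2$, with $a_i=a$ for $i\ge2$ and
$$0<a_1\le\min\{a,\eta\},\qquad a_1\Big(2L+\frac{\delta}{2\eta}\Big)^2\le F.$$
Suppose that $q$ is a $\theta$-equilibrium with total $Q$.

*Case 1: $Q\le\gamma L$.* Put $\bar Q=\max\{Q,1\}$. On $[0,1]$ we have $g(r)\le(1+\gamma)(2-r)$. Therefore
$$\sum_i\Pi_i(q)\le Qg(Q)\le(1+\gamma)\bar Q^{-\gamma}.$$
Any producer can raise the total to $\bar Q/\gamma\in[1,L]$, of which it then supplies at least the fraction $1-\gamma$. This earns at least
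$$(1-\gamma)(\bar Q/\gamma)^{-\gamma}-\tfrac12aL^2\ge(1-2\gamma)\gamma^\gamma\bar Q^{-\gamma}.$$
Summing the equilibrium inequalities contradicts (16).

*Case 2: $\gamma L\le Q\le L'$.* Here $\Pi_1(q)\le Qg(Q)\le2(\gamma L)^{-\gamma}$. By raising the total to $L'+\delta/(2\eta)$, producer 1 earns at least $\delta^2/(4\eta)-F/2=F/2$. This again contradicts (16).

*Case 3: $Q\ge L'$.* Since $g(Q)\le\delta$ and profits are nonnegative, $q_i\le2\delta/a$ for $i\ge2$. The rivals of producer 1 thus supply at most $1/2$. By lowering the total to $1$, producer 1 earns at least $1/2-a_1/2\ge1/4$. However,
$$\Pi_1(q)\le\max_{r\ge L'}rg(r)\le L'\delta+F\le2F<\theta_1/4.$$
This last contradiction completes the proof. ∎

Theorems 2 and 3 together show that, for $\theta\in(0,\frac12]^n$, every market has a $\theta$-equilibrium if and only if $\mathbf 1^\top\theta\le1$.

**Remark 4.** In [1, Theorem 2], the equilibrium is computed for the affine price function that applies when all consumers buy. The condition there is that the resulting price $p^\star$ lies strictly between $\max_ib_i$ and $\min_j\beta_j$. The market above meets this condition, since $\min_j\beta_j=1+\delta$ and
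$$0<p^\star-1=\frac{\delta+\eta L'}{1+\sum_i\eta/(\eta+a_i)}\le\frac{5\delta/4}{3/2}<\delta.$$
The estimates of Case 3 apply at this point. Under the true price function, producer 1 can multiply its profit by at least $1/(8F)$, which can be made arbitrarily large.

## III. Steering dynamical networks

We now show that a network can be steered to the profiles of Section II. Throughout, $n\ge2$ and $u(0)>\mu(0)$.

### A. Network dynamics

The producers occupy the nodes of a connected graph with incidence matrix $E$, and each consumer is attached to a node. As in [1], the network obeys
$$\dot x=y,\qquad M\dot y=-Dy-E\nabla H(E^\top x)+P,\qquad P=q-P_d(p).\tag{17}$$
The matrices $M$ and $D$ are diagonal and positive definite. The function $H$ is a sum of $C^1$ strictly convex edge potentials, each minimized at zero. The vector $P_d(p)$ collects the nodal demands, so $\mathbf 1^\top P_d=\pi$. In a power network, $y$ is the frequency deviation.

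We call a constant injection $\bar P$ *feasible* if $\bar P=E\nabla H(E^\top\bar x)$ for some $\bar x$. This corresponds to [1, Assumption 3].

**Lemma 4.** For every locally bounded measurable $P$, the solutions of (17) exist for all $t\ge0$. If $P(t)$ converges to a feasible $\bar P$, then $y(t)\to0$ and $E^\top x(t)\to E^\top\bar x$.

*Proof.* See the Appendix.

Since $\mathbf 1^\top E=0$, the network reveals the total imbalance:
$$\mathbf 1^\top(M\dot y+Dy)=\mathbf 1^\top q-\pi(p).\tag{18}$$

### B. Dynamic pricing mechanisms

We use the semi-decentralized architecture of [13], in which an operator gathers measurements and broadcasts one price. The operator knows $M$ and $D$, but needs neither $E$ nor $H$.

The *scanning mechanism* uses the costs and has no model of the demand.

1. Broadcast $p(t)=\varepsilon t$, with $\varepsilon>0$, while applying any continuous production signal. Measure $\hat Q=\mathbf 1^\top(q-M\dot y-Dy)$.
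2. While $\hat Q>0$, keep a pair $(Q^\star,p^\star)$ with the largest value of $\Psi(\hat Q,p)$ seen so far.
3. Once $\hat Q=0$, hold $p=p^\star$ and $q=\sigma(Q^\star,p^\star)$, with $\theta=\mathbf 1/n$.

The *proportional-integral mechanism* applies when $u$ is $C^1$ with $u'<0$ and the slope $\alpha(p)=-u'(\pi(p))$ is known. For $\tau>0$, it reads
$$\tau\dot\chi=-\mathbf 1^\top Dy,\qquad p=\chi-\frac{\mathbf 1^\top My}{\tau},\qquad q_i=\arg\max_{\xi\ge0}\big\{p\xi-C_i(\xi)-\tfrac12\alpha(p)\xi^2\big\}.\tag{19}$$
The price update is the imbalance feedback of [14]. The production law is the nonlinear version of the one in [1].

**Theorem 4.** Let Assumptions 1 and 2 hold, with $n\ge2$ and $u(0)>\mu(0)$. For every initial condition, the following hold.

1. Under the scanning mechanism, $(q,p)$ reaches in finite time a pair $(q^\star,p^\star)$ in which $q^\star$ is an $n$-approximate equilibrium.
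2. If $u$ is regular and $C^1$ with $u'<0$, then under (19) the pair $(q,p)$ converges to a pair $(q^\star,p^\star)$ in which $q^\star$ is a Cournot-Nash equilibrium.

In both cases $p^\star=u(\mathbf 1^\top q^\star)$. If $q^\star-P_d(p^\star)$ is feasible, then $y\to0$ and $E^\top x$ converges.

*Proof.* During the scan, $\hat Q=\pi(p)$ by (18). The scan therefore ends at $p=u(0)$, after visiting $(Q,u(Q))$ for every $Q\in(0,Q_{\max}]$. Since $Q_c\le Q_{\max}$, statement 1) follows from Proposition 1 and Theorem 2.

Under (19), equation (18) gives the scalar equation
$$\tau\dot p=\pi(p)-\mathbf 1^\top q(p).$$
Its right-hand side is continuous, positive for $p\le\mu(0)$ and negative for $p\ge u(0)$. Every solution is thus monotone and bounded, and converges to a zero $p^\star\in(\mu(0),u(0))$. With $q^\star=q(p^\star)$, this means that $p^\star=u(\mathbf 1^\top q^\star)$.

Fix $i$ and put $Y=\mathbf 1^\top q^\star-q_i^\star$. By (19), $R_Y'(q_i^\star)\le C_i'(q_i^\star)$, with equality if $q_i^\star>0$. Since $C_i'\ge0$, Lemma 1.2 gives $q_i^\star\in[0,\xi_Y]$. The profit is concave on this interval, which contains all best responses. Hence $q_i^\star$ is a best response, which proves 2).

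The last claim follows from Lemma 4. ∎

**Remark 5.** By Theorem 3, no controller can guarantee a market-clearing steady state with a factor below $n$, even if it knows the demand. The scanning mechanism thus achieves the best worst-case factor. It is idealized, however: it needs exact values of $\dot y$, and it must be rerun when the demand changes. Unlike the controller in [1], neither mechanism is fully distributed.

## IV. Case study

The following duopoly is in the spirit of the nonexistence example in [4]. Let
$$C_1(\xi)=\xi,\qquad C_2(\xi)=2\xi,\qquad U_1(\xi)=13\xi-\frac{\xi^2}{2},\qquad U_2(\xi)=2\xi-\frac{\xi^2}{198}.$$
Assumptions 1 and 2 hold, and $u(Q)=\max\{13-Q,\ 2-(Q-11)/100\}$. For $Y\le11$,
$$V_1(Y)=\max\Big\{\frac{(12-Y)^2}{4},\frac{(111-Y)^2}{400}\Big\},\qquad V_2(Y)=\frac{(11-Y)^2}{4}.$$

There is no Cournot-Nash equilibrium. An equilibrium with $Q\ge11$ would have $q_2=0$, to which the unique best response is $q_1=6<11$. For $Q<11$, the first-order conditions force $q=(13/3,10/3)$. There producer 1 earns $169/9\approx18.8$, whereas $V_1(10/3)\approx29.0$.

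In this market $\mu\equiv1$, so $\Psi(Q,p)^2=Q(p-1)$ for $p\ge1$. Its maximum along the demand curve is at $(Q,p)=(6,7)$, where $s=1$. We obtain $e=(6,0)$ and $\bar q=(6,5)$, and hence
$$q^\star=(36/11,\ 30/11).$$
The profits are approximately $19.6$ and $13.6$, and the best-response profits are approximately $29.3$ and $14.9$. The two ratios, $1.49$ and $1.09$, are below the guaranteed value $2$.

## V. Conclusions

Under the general assumptions of [1], an exact Cournot-Nash equilibrium exists for every set of producers precisely when the price function is regular. For every admissible price function and $n\ge2$ producers, an $n$-approximate equilibrium exists, and the factor $n$ is optimal even for linear-quadratic data. A network that can carry the resulting flows can be steered to such a profile using exact imbalance measurements and no demand model.

We leave open whether $\mathbf 1^\top\theta\le1$ remains sufficient when one $\theta_i$ exceeds $1/2$. Other open questions are the optimal factor when congestion separates the nodal prices, and a fully distributed implementation that tolerates noise.

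## Appendix

*Proof of Lemma 1.* 1) Let $g(Q,Y)=(Q-Y)u(Q)-C_i(Q-Y)$, and suppose that $Q>Q'$. By convexity of $C_i$,
$$[g(Q,Y')-g(Q',Y')]-[g(Q,Y)-g(Q',Y)]\ge(Y'-Y)\big(u(Q')-u(Q)\big)>0.$$
Optimality of $Q$ and $Q'$ makes the left-hand side nonpositive, a contradiction.

2) Let $\xi>\xi_Y$ and $Q=Y+\xi$. The claim is clear if $Q\ge Q_{\max}$, so assume that $Q<Q_{\max}$. For zero cost, the optimal totals for $Y'\in[Y,Q_{\max}]$ form a correspondence with compact graph and, by regularity, interval values. Its range is therefore an interval, and it contains $Y+\xi_Y$ and $Q_{\max}$. So $Q$ is an optimal total for some $Y'>Y$. Then
$$R_Y'(\xi)<u(Q)+(Q-Y')u'(Q)\le0.$$

3) With $Q=Y+\xi$, we have $R_Y'(\xi)=u(Q)+\xi u'(Q)$ and $R_Y''(\xi)=2u'(Q)+\xi u''(Q)$. Hence (2) is equivalent to requiring, for all $Y\ge0$, that $R_Y''\le0$ wherever $R_Y'>0$. Regularity implies this by 2). Conversely, it forces $\{\xi:R_Y'(\xi)>0\}$ to be an initial interval, possibly empty, on which $R_Y$ is concave. Beyond this interval $R_Y$ is non-increasing, and hence constant up to $\xi_Y$. So $u$ is regular. ∎

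*Proof of Lemma 2.* The function $C$ is convex. Let $e'$ be an optimal dispatch of $r>0$. By optimality, $C_i'(e_i')=\min_jC_j'(e_j')$ whenever $e_i'>0$. For such an $i$ and small $|\epsilon|$,
$$C(r+\epsilon)\le C(r)+C_i(e_i'+\epsilon)-C_i(e_i').$$
Thus $C$ is differentiable at $r$, with $\mu(r)=\min_jC_j'(e_j')$. Continuity and monotonicity of $\mu$ follow from convexity, and letting $r\to0$ gives $\mu(0)$.

If $\mu(r)=\mu(Q)$, then (3) and (4) follow from the monotonicity of $C_i'$.

If $\mu(r)>\mu(Q)$, then $e_j'\ge e_j$ for all $j$, because $e_j>0$ implies $C_j'(e_j)=\mu(Q)<C_j'(e_j')$. Hence $e_i'\le e_i+r-Q$, which gives (3).

If $\mu(r)<\mu(Q)$, then likewise $e_j'\le e_j$ for all $j$. So $e_i'\ge e_i+r-Q\ge\xi>0$, and $C_i'(\xi)\le C_i'(e_i')=\mu(r)$. ∎

*Proof of Lemma 3.* Where $v>0$, the right-hand side of (5) is continuous in $r$ and locally Lipschitz in $(w,h)$. The solution is therefore unique and depends continuously on $k$. Since $\mu$ is continuous and monotone, the product rule gives
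$$dv=-w\,d\mu,\qquad dz=dr-w^2\,d\mu,\qquad d(v^2)=-2z\,d\mu.$$
Moreover, $z(0)=0$, $m=v/w$, $(h/w)'=-w^{-2}$ and $(w^{-2})'=-2/(vw^3)$. This proves 1).

Since $v\le k$, we have $w\ge r/k$ and $m\le k^2/r$. Also,
$$rm\ge zm=v^2=k^2-2\int_0^rz\,d\mu\ge k^2-2r\mu(r).$$
This gives (7) for $r<T_k$. If $T_k<\infty$, then the monotone function $v$ tends to zero at $T_k$, since otherwise the solution could be continued. Thus $m$ is continuous and non-increasing on $\mathbb R_{>0}$. As $k^2/r-2\mu(r)$ is decreasing, (7) also holds for $r\ge T_k$.

It remains to check joint continuity at a point $(k_0,r_0)$ with $r_0\ge T_{k_0}$. Write $m_k$ for $m$. Given $\epsilon>0$, choose $r'<T_{k_0}$ with $m_{k_0}(r')<\epsilon$. For all $(k,r)$ near $(k_0,r_0)$, we then have $0\le m_k(r)\le m_k(r')<\epsilon$. ∎

*Proof of Lemma 4.* Let $\bar P$ be feasible, and put
$$\Gamma=I-\frac{\mathbf 1\mathbf 1^\top D}{\mathbf 1^\top D\mathbf 1},\qquad\zeta=\Gamma(x-\bar x).$$
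Then $E^\top\zeta=E^\top(x-\bar x)$, and $\zeta$ lies in the subspace $\mathbf 1^\top D\zeta=0$, on which $E^\top$ is injective. As in [1], we use the Bregman distance
$$\mathcal H(\zeta)=H(E^\top\bar x+E^\top\zeta)-H(E^\top\bar x)-\bar P^\top\zeta.$$
It is convex and positive definite on this subspace, with $\zeta^\top\nabla\mathcal H\ge\mathcal H$ and $\mathbf 1^\top\nabla\mathcal H=0$. For small $\epsilon>0$, the function
$$W=\tfrac12y^\top My+\mathcal H(\zeta)+\epsilon\big(\zeta^\top My+\tfrac12\zeta^\top D\zeta\big)$$
is bounded below by a positive definite quadratic form in $(\zeta,y)$. Using $\dot\zeta=\Gamma y$ and $\zeta^\top D\Gamma=\zeta^\top D$, we find, for small $\epsilon$ and some $c>0$,
$$\begin{aligned}\dot W&=-y^\top Dy+\epsilon\,y^\top\Gamma^\top My-\epsilon\,\zeta^\top\nabla\mathcal H+(y+\epsilon\zeta)^\top(P-\bar P)\\&\le-c|y|^2-\epsilon\mathcal H(\zeta)+(|y|+\epsilon|\zeta|)\,|P-\bar P|.\end{aligned}$$
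Applied with the feasible injection $\bar P=0$, this excludes finite escape times.

Now let $P\to\bar P$. The function $c|y|^2+\epsilon\mathcal H$ is convex and positive definite. Outside any ball around the origin, it is therefore at least a positive multiple of $|y|+|\zeta|$. Hence, for all large $t$, $\dot W$ is bounded above by a negative constant outside that ball. Since the ball is arbitrary, $W\to0$. ∎

## References

[1] C. De Persis and N. Monshizadeh, "A feedback control algorithm to steer networks to a Cournot-Nash equilibrium," arXiv:1803.03593, 2018.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[3] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *International Economic Review*, vol. 18, 1977.

[4] W. Novshek, "On the existence of Cournot equilibrium," *Review of Economic Studies*, vol. 52, 1985.

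[5] R. Amir, "Cournot oligopoly and the theory of supermodular games," *Games and Economic Behavior*, vol. 15, 1996.

[6] C. Ewerhart, "Cournot games with biconcave demand," *Games and Economic Behavior*, vol. 85, 2014.

[7] P. von Mouche and F. Quartieri, "Cournot equilibrium uniqueness via demi-concavity," *Optimization*, vol. 67, 2018.

[8] M. McManus, "Equilibrium, numbers and size in Cournot oligopoly," *Yorkshire Bulletin of Economic and Social Research*, vol. 16, 1964.

[9] J. Roberts and H. Sonnenschein, "On the existence of Cournot equilibrium without concave profit functions," *Journal of Economic Theory*, vol. 13, 1976.

[10] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, and C. Waldmann, "Existence and complexity of approximate equilibria in weighted congestion games," arXiv:2002.07466, 2020.

[11] T. Harks and V. Timmermans, "Computing equilibria in atomic splittable polymatroid congestion games with convex costs," arXiv:1808.04712, 2018.

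[12] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[13] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, vol. 79, 2017.

[14] K. Xi, J. L. A. Dubbeldam, H. X. Lin, and J. H. van Schuppen, "Power-imbalance allocation control of power systems – secondary frequency control," *Automatica*, vol. 92, 2018.
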